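# Minimax drift estimation of locally stable SDE with rough scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the drift parameter of a locally $\alpha$-stable stochastic differential equation (SDE), $\alpha\in(0,2)$, from high-frequency data when the scale is an unknown predictable process. One formula covers fixed and growing observation horizons. It gives necessary and sufficient conditions for the classical rate $r_n=\sqrt n\,h_n^{1-1/\alpha}$ to be attainable. On a fixed horizon the drift remains estimable with no regularity of the scale at all, and for $\alpha\ge1/2$ the optimal rate is then $r_n^{2/3}$. In contrast, the least absolute deviation (LAD) estimator is not uniformly consistent for $\alpha\ge1$. We also find the minimax rate for general symmetric jump compensators, and construct an asymptotically mixed normal estimator which does not use $\alpha$.

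## 1. Introduction

This paper determines how accurately the parameter $\theta\in\Theta\subset\mathbb R^m$ of
$$dX_t=a(\theta;X_t)\,dt+\sigma_t\,dZ_t \tag{1.1}$$
can be estimated when little or nothing is known about the scale $\sigma$. The noise $Z$ is pure jump and locally $\alpha$-stable. The data are $(X_{t_k})_{k=0}^n$, where $t_k=kh$, $h=h_n\to0$, and the horizon is $T=nh$.

For Brownian noise, the least squares score is centered whatever the scale is. For stable noise, the much faster rate
$$r_n=\sqrt n\,h^{1-1/\alpha}$$
is reached through nonlinear functions of the increments. These need not be centered if the scale moves between observations.

Kulyk and Masuda [13] proved that the LAD estimator attains $r_n$ when $\sigma_t=\sigma(X_{t-})$ for an unknown $\zeta$-Hölder function $\sigma$. They allow the Lévy measure a nuisance part of index $\beta$. Their *statistic stability assumption* requires $nh^{2\delta}\to0$ for some $\delta$ smaller than both $\zeta/\alpha$ and $1-\beta/\alpha$. In particular, it forces $\zeta>\alpha/2$. This raises two questions. Do such conditions belong to the method or to the problem? What can be achieved when they fail?

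We answer both questions for predictable scales. Let $H$ denote the time regularity of $\sigma$, defined in Section 2. The model of [13] corresponds to $H=\zeta/\alpha$, semimartingale scales to $H=1/2$, and arbitrary scales to $H=0$. The minimax error is of order
$$\rho_n=\min_{h^{1/\alpha}\le u\le1}\Big\{T^{-1/2}u^{1-\alpha/2}+u^{1-\beta}+h\,u^{1-(2-H)\alpha}\Big\}. \tag{1.2}$$
Our further findings are as follows.

- The rate $r_n$ is attainable if and only if $nh^{2H}$ and $nh^{2(1-\beta/\alpha)}$ stay bounded.
- For $T=1$, $\beta\le\alpha/2$ and an arbitrary scale, the optimal rate is $r_n^{2/3}$ if $\alpha\ge1/2$, and $n^{1/\alpha-1}$ if $\alpha\le1/2$.
- Consistent estimation on a fixed horizon is possible even if the jump compensator is only known to be symmetric with activity $\alpha$. For $\alpha>1$ the optimal rate is then $r_n^{2/(2+\alpha)}$.
- An estimator that does not use $\alpha$ yields confidence regions of size $r_n^{-2/3}$ for left-continuous scales with right limits. No modulus of continuity is needed.

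The exponent $2/3$ has a simple explanation. Clip the increments at a level $u$ which $N$ of them exceed. The stochastic error is of order $u\sqrt N$. With a suitably shaped clipping function, the leading bias comes from intervals containing *two* jumps of order $u$. There are about $N^2/n$ of these, and the two errors balance at $N=n^{2/3}$. For the lower bound, we show that a scale reacting to the recent path can imitate a drift of exactly this order.

Earlier results at the rate $r_n$ concern constant scales or regular functions of the state. See [13, 15] for LAD estimation, [5, 16] for stable quasi-likelihoods, [4] for local asymptotic mixed normality, and [3] for total variation approximation by autoregressions. Bounded scores go back to Huber [8]. Truncated increments were used for the drift of ergodic jump diffusions in [7], and smooth odd functions of increments by Mies [17]. Our score combines two truncation levels, in the spirit of the bias correction of Jacod and Todorov [11].

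The minimax formulation follows the work of Jacod and Reiß [9] on integrated volatility. For that problem, Liu [14] recently obtained a lower bound from jump compensators which react to the price and restart at every sampling time. Our lower bounds share this feature. Choosing a jump intensity so as to produce prescribed marginals is the idea behind local Lévy models [2] and the Skorokhod embedding of [6]. We are not aware of earlier minimax rates for the drift in the classes treated here.

Section 2 introduces the classes of models, and Section 3 states the results. The upper and lower bounds are proved in Sections 4 and 5, and the limit theorem in Section 6. Appendix A deals with identifiability.

**Conventions.** Constants $C$ may change from line to line, but do not depend on $n$, on $u$, or on the model within a class. We write $\nabla$ for the gradient in $\theta$, $v^{\otimes2}=vv^\top$, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{t_{k-1}}]$, $\int_k=\int_{t_{k-1}}^{t_k}$, and $\Delta_kX=X_{t_k}-X_{t_{k-1}}$. For a function $g$, we put $g_u(y)=u\,g(y/u)$.

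## 2. Setup and assumptions

Throughout, $T\ge1$ and $nh^2\to0$. The second condition is weaker than the sampling condition of [13].

Consider the symmetric stable process with exponent $|\xi|^\alpha$. Let $\mu_\alpha$ denote both its Lévy measure and the density $c_\alpha|z|^{-1-\alpha}$ of that measure. Let $L$, $P_t$ and $p_t$ be its generator, semigroup and density. Scaling and the classical expansions of $p_1$ and its derivatives [19] give
$$p_t(y)\asymp\frac{t}{(t^{1/\alpha}+|y|)^{1+\alpha}},\qquad |\partial_t^i\partial_y^jp_t(y)|\le\frac{C_{ij}\,p_t(y)}{t^i(t^{1/\alpha}+|y|)^j}. \tag{2.1}$$

**Assumption 2.1 (Drift).** The set $\Theta$ is open, bounded and convex. The function $a$ and its $\theta$-derivatives up to order $m+2$ are continuous on $\overline\Theta\times\mathbb R$. For some $\eta\in(0,1]$ with $\alpha+\eta>1$,
$$|a(\theta;x)-a(\theta;y)|\le C|x-y|^\eta,\qquad |x-y|\le1,\quad\theta\in\overline\Theta.$$

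Fix $x_0\in\mathbb R$. A *model* consists of a value $\theta_0\in\Theta$ and a filtered probability space carrying a solution of
$$X_t=x_0+\int_0^ta(\theta_0;X_s)\,ds+J_t.$$
Here $J$ is a semimartingale with $J_0=0$, no continuous martingale part, and jump compensator $\mu_t(dz)\,dt$. As in [13], $J$ has no drift in the principal value sense: its first characteristic, for the truncation $z1_{|z|\le1}$, is $\int_0^t\mathrm{P.V.}\int_{|z|\le1}z\,\mu_s(dz)\,ds$. Neither uniqueness nor the Markov property is assumed.

Fix $K>1$, $\beta\in[0,\alpha\wedge1)$, and $H\in[0,1)$ with $\alpha H\le1$.

**The locally stable class $\mathcal P(\beta,H)$** consists of the models with $\mu_t=\sigma_t^\alpha\mu_\alpha+\nu_t$, where the predictable process $\sigma$ and the predictable signed kernel $\nu$ satisfy
$$K^{-1}\le\sigma_t\le K,\qquad |\nu_t|(|z|>v)\le Kv^{-\beta},\quad 0<v\le1.$$
If $H>0$, we also require $\mathcal F_s$-measurable forecasts $\sigma_{s,t}\in[K^{-1},K]$, jointly measurable with $t$, such that
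$$\mathbb P(|\sigma_t-\sigma_{s,t}|>v)\le K(t-s)v^{-1/H},\qquad s<t,\quad v>0. \tag{2.2}$$
For $H=0$ there is no further condition. When $\nu=0$, the model is (1.1) with an exactly stable $Z$.

**The symmetric class $\mathcal S$** consists of the models in which $\mu_t$ is symmetric and
$$K^{-1}\mu_\alpha(|z|>v)\le\mu_t(|z|>v)\le K\mu_\alpha(|z|>v),\qquad 0<v\le1.$$

**Example 2.1.** Condition (2.2) holds with $\sigma_{s,t}=\sigma_s$ if $\mathbb E|\sigma_t-\sigma_s|^{1/H}\le K(t-s)$. For $K$ large, this covers Itô semimartingales with bounded characteristics ($H=1/2$) and Lipschitz functions of a fractional Brownian motion with Hurst index $H$. Dependence between the scale and the noise is not restricted.

**Example 2.2.** For $K$ large, the model of [13] belongs to $\mathcal P(\beta,H)$ whenever $H\le\zeta/\alpha$. The forecast is $\sigma(\cdot)$ evaluated along the deterministic flow started at $X_s$. Then (2.2) follows from (4.1) and (4.2) below, with $t-s$ in place of $h$. If $\sigma(\cdot)$ is merely measurable with values in $[K^{-1},K]$, every weak solution belongs to $\mathcal P(\beta,0)$.

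Call an interval $I$ *admissible* if $a$ and its $\theta$-derivatives in Assumption 2.1 are bounded and uniformly continuous on $\overline\Theta\times(I+[-1,1])$. Every compact interval is admissible. Put
$$\kappa_n(I)=\inf_{\theta\ne\theta_0}\frac1n\sum_{k=1}^n1_I(X_{t_{k-1}})\frac{\big(a(\theta;X_{t_{k-1}})-a(\theta_0;X_{t_{k-1}})\big)^2}{|\theta-\theta_0|^2}.$$

**Assumption 2.2 (Identifiability).** For every $\varepsilon>0$ there are an admissible $I$ and $\kappa>0$ such that $\limsup_n\sup\mathbb P(\kappa_n(I)<\kappa)\le\varepsilon$. The supremum is over the models under consideration.

For $a(\theta;x)=\theta$ this holds on any horizon, with $I=\mathbb R$. For $T=1$, Lemma A.1 deduces it from a simple condition on $a$. That condition covers the Ornstein–Uhlenbeck and Bernoulli drifts of [13].

## 3. Main results

### 3.1. Minimax rates

For a given class, let
$$\mathcal R_n(x)=\inf_{\hat\theta_n}\sup\mathbb P(|\hat\theta_n-\theta_0|>x),$$
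where the infimum is over all estimators and the supremum is over the class. A sequence $\rho_n$ is the *minimax error* if
$$\lim_{A\to\infty}\limsup_n\mathcal R_n(A\rho_n)=0\qquad\text{and}\qquad\liminf_n\mathcal R_n(c\rho_n)\ge\tfrac14\ \text{ for some }c>0.$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold with $\eta=1$. Suppose that $T$ is bounded or that $\nabla a$ is bounded. Then the minimax error over $\mathcal P(\beta,H)$ is given by (1.2).*

The sequence (1.2) always tends to zero. Substituting $u=sh^{1/\alpha}$ gives
$$r_n\rho_n=\min_{1\le s\le h^{-1/\alpha}}\Big\{s^{1-\alpha/2}+\sqrt n\,h^{1-\beta/\alpha}s^{1-\beta}+\sqrt n\,h^Hs^{1-(2-H)\alpha}\Big\},$$
from which the following can be read off.

**Corollary 3.1.** *We have $\rho_n\asymp r_n^{-1}$ if and only if $nh^{2H}+nh^{2(1-\beta/\alpha)}=O(1)$. If $T=1$ and $\beta\le\alpha/2$, then $r_n=n^{1/\alpha-1/2}$ and*
$$\rho_n\asymp\begin{cases}r_n^{-1},&H\ge1/2,\\ r_n^{-2/(3-2H)},&H<1/2,\ \alpha\ge1/(2-H),\\ n^{1-H-1/\alpha},&H<1/2,\ \alpha\le1/(2-H).\end{cases}$$

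**Theorem 3.2.** *Let $T=1$, and let Assumptions 2.1 and 2.2 hold with $\eta=1$. The minimax error over $\mathcal S$ is*
$$\begin{cases}r_n^{-2/(2+\alpha)},&1<\alpha<2,\\ (\log n/n)^{1/3},&\alpha=1,\\ r_n^{-2/3},&1/2\le\alpha<1,\\ n^{1-1/\alpha},&0<\alpha\le1/2.\end{cases}$$

**Remark 3.1.** For $\eta<1$ the upper bounds hold with an extra term $u^\eta$ under the minimum; see Proposition 4.1. They are therefore unchanged if $T=1$ and $\eta\ge1-\alpha/2$, which includes the range of [13].

**Remark 3.2.** The lower bounds use two models with parameters near an arbitrary point of $\Theta$. In Theorem 3.1 these satisfy (2.2) with $\sigma_{s,t}=\sigma_s$, and they have $\nu=0$ if $T=1$ and $\beta\le\alpha/2$. The perturbed scale depends on $n$, on the current state, and on the last observation. We claim no lower bound for the smaller class with $\sigma_t=\sigma(X_{t-})$.

**Example 3.1 (Failure of LAD).** Let $a(\theta;x)=\theta$, $T=1$, $\nu=0$ and $H<1/2$. On the first half of each sampling interval put $\sigma_t=1$, and let $Z'$ be the increment of $Z$ over that half. On the second half put $\sigma_t=1-c\operatorname{sgn}(Z')\,\delta(t)^H$. Here $c>0$ is small, and $\delta(t)$ is the distance from $t$ to the ends of that half. This model lies in $\mathcal P(\beta,H)$ by Example 2.1.

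The variables $\Delta_kJ$ are i.i.d. Each has the law of $Z'+sZ''$, where $Z''$ is an independent copy of $Z'$, and $s=s_-$ if $Z'>0$, $s=s_+$ otherwise. Since $s_-<1<s_+$ and $s_+-s_-\asymp h^H$,
$$\mathbb P(\Delta_kJ>0)-\tfrac12=\tfrac14\,\mathbb P(s_-<|Z'/Z''|<s_+)\asymp h^H\gg n^{-1/2}.$$
The density of $\Delta_kJ$ is at most $Ch^{-1/\alpha}$. Hence the sample median of the $\Delta_kJ$ exceeds $c'h^{1/\alpha+H}$ with probability tending to one.

The LAD error is thus at least of order $1\wedge n^{1-H-1/\alpha}$. For $\beta\le\alpha/2$, LAD is suboptimal when $\alpha>1/(2-H)$. It is not uniformly consistent when $H\le1-1/\alpha$.

### 3.2. The estimator

Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Define
$$\psi(y)=\int_0^y\big(\chi(z/2)-\chi(z)\big)\,dz,\qquad \varphi(y)=\int_0^y\chi(z)\,dz+\frac{\psi(y)}{1-2^{-\alpha}}.$$
The score $\varphi$ is odd, nondecreasing, and constant on $[4,\infty)$. Moreover, $\varphi'=1$ on $[-1,1]$ and $\varphi'\ge1$ on $[-2,2]$. By scaling, $\int\psi'\,d\mu_\alpha=(1-2^{-\alpha})\int(1-\chi)\,d\mu_\alpha$. This gives the property that distinguishes $\varphi$ from Huber's score:
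$$L\varphi'(0)=\int(\varphi'-1)\,d\mu_\alpha=0. \tag{3.1}$$

As a regressor we use the flow of a mollified drift, a device taken from [12, 13]. Let $\varsigma=h^{1/(1-\eta)}\log(1/h)$ if $\eta<1$, and $\varsigma=0$ if $\eta=1$. Put $a_h(\theta;x)=\int_0^1a(\theta;x+\varsigma v)\,dv$. Let $F_t(\theta;x)$ solve $\dot F=a_h(\theta;F)$ with $F_0=x$.

For an interval $I$ and a level $u$, set
$$e_k(\theta)=X_{t_k}-F_h(\theta;X_{t_{k-1}}),\qquad G_n(\theta,\vartheta)=\frac1T\sum_{k=1}^n1_I(X_{t_{k-1}})\,\nabla a(\vartheta;X_{t_{k-1}})\,\varphi_u(e_k(\theta)).$$
The upper bounds are obtained from
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\overline\Theta}\ \sup_{\vartheta\in\overline\Theta}|G_n(\theta,\vartheta)|. \tag{3.2}$$

### 3.3. Mixed normality with unknown index

Let $T=1$. As in [1], we estimate the index by comparing counts at two levels:
$$N_n(v)=\sum_{k=1}^n\big(1-\chi(\Delta_kX/v)\big),\qquad \hat\alpha_n=\log_2\frac{N_n(n^{-1/3})}{N_n(2n^{-1/3})}.$$
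Set $\hat\alpha_n=1$ if this is not a finite positive number. Let $\hat\varphi$ be $\varphi$ with $\hat\alpha_n$ in place of $\alpha$, and let $\hat u=n^{-2/(3\hat\alpha_n)}$. Compute (3.2) with $\hat\varphi_{\hat u}$ and $I=\mathbb R$. With $\hat w_k=\nabla a(\hat\theta_n;X_{t_{k-1}})$, define
$$\hat\Gamma_n=\frac1n\sum_k\hat w_k^{\otimes2},\qquad \hat\Sigma_n=\sum_k\hat w_k^{\otimes2}\,\hat\varphi_{\hat u}(e_k(\hat\theta_n))^2,\qquad \check\theta_n=\hat\theta_n+\hat\Gamma_n^{-1}G_n(\hat\theta_n,\hat\theta_n).$$

**Theorem 3.3.** *Let $T=1$, $\beta<\alpha/2$ and $\eta>1-\alpha/2$. Fix a model in $\mathcal P(\beta,0)$ which satisfies Assumptions 2.1 and 2.2 and whose scale is left-continuous with right limits. Put*
$$\Gamma_0=\int_0^1\nabla a(\theta_0;X_t)^{\otimes2}dt,\qquad \Sigma_0=\Big(\int\varphi^2\,d\mu_\alpha\Big)\int_0^1\sigma_t^\alpha\,\nabla a(\theta_0;X_t)^{\otimes2}dt.$$
*Then $r_n^{2/3}(\check\theta_n-\theta_0)$ converges stably in law to the centered mixed normal distribution with covariance $\Gamma_0^{-1}\Sigma_0\Gamma_0^{-1}$. Moreover,*
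$$\hat\Sigma_n^{-1/2}\,\hat\Gamma_n(\check\theta_n-\theta_0)\Rightarrow N(0,I_m).$$

In particular, this applies to the equation of [13] with any continuous $\sigma(\cdot)$ bounded away from zero and infinity.

## 4. Proofs, I: the upper bounds

In this section $n$ is large and $h^{1/\alpha}\le u\le1$. We write
$$\lambda=hu^{-\alpha}\le1,\qquad \ell_h(u)=\int_0^u(1\wedge hv^{-\alpha})\,dv,\qquad e_k=e_k(\theta_0).$$

### 4.1. Small-time estimates

Let $J^*_{s,t}=\sup_{s\le r\le t}|J_r-J_s|$. In both classes, for any bounded stopping time $\tau$,
$$\mathbb P(J^*_{\tau,\tau+t}>v\mid\mathcal F_\tau)\le Ctv^{-\alpha},\qquad 0<v\le1. \tag{4.1}$$
Indeed, jumps larger than $v$ have intensity at most $Cv^{-\alpha}$. The compensated smaller jumps form a martingale with variance at most $Ctv^{2-\alpha}$, to which Doob's inequality applies. The remaining drift is at most $Ctv^{1-\alpha}$, which is below $v/2$ unless (4.1) is trivial.

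Since $\alpha+\eta>1$, we have $\varsigma\le h^{1/\alpha}$. Thus $|a_h-a|\le Ch^{\eta/\alpha}$, and $a_h$ is Lipschitz in $x$ with constant $o(1/h)$.

On $[t_{k-1},t_k]$, put $Y_t=X_t-F_{t-t_{k-1}}(\theta_0;X_{t_{k-1}})$. This process starts at $0$, ends at $e_k$, and satisfies $dY_t=D_t\,dt+dJ_t$. Assumption 2.1 and Gronwall's lemma give
$$|D_t|\le C(h^{\eta/\alpha}+|Y_t|^\eta+|Y_t|),\qquad |Y_t|\le C(h^{1/\alpha}+J^*_{t_{k-1},t}). \tag{4.2}$$
Hence $\mathbb P(|Y_t|>v\mid\mathcal F_{t_{k-1}})\le Chv^{-\alpha}$ for $v\le1$. Integration in $v$ yields
$$\mathbb E_k\big[1\wedge(Y_t/u)^2\big]\le C\lambda,\qquad \mathbb E_k\big[|Y_t|\wedge u\big]\le C\ell_h(u). \tag{4.3}$$

Finally, uniformly in $\theta,\theta'$ and in $x$ from an admissible interval,
$$F_h(\theta;x)-F_h(\theta';x)=h\big\{a(\theta;x)-a(\theta';x)+o(1)|\theta-\theta'|\big\}. \tag{4.4}$$
To see this, note that both flows stay within $Ch$ of $x$. By the uniform continuity of $\nabla a$, their difference $f_t$ satisfies
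$$\dot f_t=a(\theta;x)-a(\theta';x)+o(1)|\theta-\theta'|+o(1/h)|f_t|,$$
and Gronwall's lemma applies.

### 4.2. Conditional moments

**Lemma 4.1.** *Let $g$ be smooth, with $g(0)=0$ and $g'$ compactly supported.*

1. *We have $\mathbb E_kg_u(e_k)^2\le Chu^{2-\alpha}$.*
2. *If $g$ is odd, then $|\mathbb E_kg_u(e_k)|\le Ch\{u^\eta+u^{1-\beta}+u^{-\alpha}\ell_h(u)\}$. In $\mathcal S$, the term $u^{1-\beta}$ is absent.*
3. *If $g$ is even, then in $\mathcal P(\beta,H)$,*
$$u^\alpha\,\mathbb E_kg(e_k/u)=\Big(\int g\,d\mu_\alpha\Big)\mathbb E_k\int_k\sigma_t^\alpha\,dt+h\,O(\lambda+u^{\alpha-\beta}+u^{\alpha+\eta-1}).$$

*Proof.* The first claim follows from (4.3). For the others, apply Itô's formula to $g_u(Y_t)$. By (4.2), $|D_tg_u'(Y_t)|\le Cu^\eta$. The nuisance kernel contributes at most $C\int(|z|\wedge u)\,|\nu_t|(dz)\le Cu^{1-\beta}$.

If $g$ is odd, the second difference $g_u(y+z)+g_u(y-z)-2g_u(y)$ vanishes at $y=0$. Bounding it and its $y$-derivative shows that it is at most $C(|y|\wedge u)(1\wedge z^2/u^2)$ in absolute value. So the symmetric jumps contribute at most $Cu^{-\alpha}(|Y_t|\wedge u)$, and (4.3) gives the second claim.

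If $g$ is even, then $Lg$ is even and has bounded derivatives. Thus $Lg(x)=\int g\,d\mu_\alpha+O(1\wedge x^2)$, and (4.3) gives the third claim. ∎

The next lemma is where (3.1) is used.

**Lemma 4.2.** *Consider a model in $\mathcal P(\beta,H)$. Let $\bar\sigma_t\in[K^{-1},K]$, $t\in[t_{k-1},t_k]$, be an $\mathcal F_{t_{k-1}}$-measurable path, and put $\xi_t=\lambda+\big(1\wedge(Y_t/u)^2\big)$. Then*
$$|\mathbb E_k\varphi_u(e_k)|\le Ch(u^\eta+u^{1-\beta})+Cu^{1-\alpha}\,\mathbb E_k\int_k|\sigma_t-\bar\sigma_t|\,\xi_t\,dt. \tag{4.5}$$
*Consequently, $\mathbb E|\mathbb E_k\varphi_u(e_k)|\le Ch\{u^\eta+u^{1-\beta}+hu^{1-(2-H)\alpha}\}$.*

*Proof.* Let $s_t=\int_t^{t_k}\bar\sigma_v^\alpha\,dv$ and $\Psi_t=P_{s_t}\varphi_u$. The process $\Psi_t(Y_t)$ starts at zero, because $\varphi$ is odd. It ends at $\varphi_u(e_k)$. Itô's formula gives
$$\mathbb E_k\varphi_u(e_k)=\mathbb E_k\int_k\Big\{D_t\Psi_t'(Y_t)+\int\big(\Psi_t(Y_t+z)-\Psi_t(Y_t)\big)\nu_t(dz)+(\sigma_t^\alpha-\bar\sigma_t^\alpha)L\Psi_t(Y_t)\Big\}dt.$$
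By scaling, $\Psi_t=(P_\tau\varphi)_u$ with $\tau=s_tu^{-\alpha}\le K^\alpha\lambda$. Since $\varphi'$ has compact support, (2.1) gives $|\Psi_t'(y)|\le C(1+|y|/u)^{-1-\alpha}$. Also $|\Psi_t|\le Cu$. The first two terms are therefore bounded by $Cu^\eta$ and $Cu^{1-\beta}$.

For the third term, write $L\Psi_t(y)=u^{1-\alpha}f(y/u)$ with $f=P_\tau L\varphi$. The function $f$ is odd, and it is bounded together with its derivatives, uniformly in $\tau$. By (3.1),
$$f'(0)=P_\tau L\varphi'(0)=\int_0^\tau P_vL^2\varphi'(0)\,dv=O(\lambda).$$
Hence $|f(x)|\le C\{\lambda+(1\wedge x^2)\}$, which proves (4.5).

By (4.3), $\mathbb E\xi_t\le C\lambda$. This gives the last claim for $H=0$. For $H>0$, take $\bar\sigma_t=\sigma_{t_{k-1},t}$. Since $\xi_t\le2$, (2.2) gives
$$\mathbb E\big[|\sigma_t-\bar\sigma_t|\,\xi_t\big]\le C\int_0^\infty(\lambda\wedge hv^{-1/H})\,dv\le Ch^H\lambda^{1-H}=Chu^{-(1-H)\alpha}.\qquad∎$$

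### 4.3. Completion of the proof

Put $\Xi_n=\sup_\vartheta|G_n(\theta_0,\vartheta)|$ and $f_n=n^{-1}\#\{k:|e_k|>u\}$.

**Lemma 4.3.** *For admissible $I$, the estimator (3.2) satisfies, path by path,*
$$\Big(|\hat\theta_n-\theta_0|\wedge\frac uh\Big)\big(\kappa_n(I)-Cf_n-o(1)\big)\le C\,\Xi_n,$$
*where the $o(1)$ term is deterministic. This remains true, uniformly, if the coefficient of $\psi$ in $\varphi$ ranges over a bounded subset of $[1,\infty)$.*

*Proof.* Let $\delta=|\hat\theta_n-\theta_0|>0$ and $\bar\delta=\delta\wedge(u/h)$. All sums below run over those $k$ with $X_{t_{k-1}}\in I$. Put
$$d_k=a(\hat\theta_n;X_{t_{k-1}})-a(\theta_0;X_{t_{k-1}}).$$
By (4.4), $e_k(\hat\theta_n)=e_k-hd_k'$, where $d_k'=d_k+o(1)\delta$ and $|d_k'|\le C\delta$. Let $\Phi_k=\varphi_u(e_k)-\varphi_u(e_k-hd_k')$.

By minimality, $\sup_\vartheta|G_n(\theta_0,\vartheta)-G_n(\hat\theta_n,\vartheta)|\le2\Xi_n$. Take the scalar product with $\hat\theta_n-\theta_0$, and average over $\vartheta$ on the segment from $\theta_0$ to $\hat\theta_n$. This gives
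$$\frac1T\sum d_k\Phi_k\le2\delta\,\Xi_n.$$
Since $|\Phi_k|\le Ch\bar\delta$, replacing $d_k$ by $d_k'$ changes the left side by $o(1)\delta\bar\delta$.

By monotonicity, $d_k'\Phi_k\ge0$ for every $k$. If $|e_k|\le u$, then $\varphi'\ge1$ on $[-2,2]$ implies
$$d_k'\Phi_k\ge|d_k'|\,(h|d_k'|\wedge u)\ge h\,(d_k')^2\,\frac{\bar\delta}{C\delta}.$$
Finally, $n^{-1}\sum(d_k')^21_{|e_k|\le u}\ge\delta^2(\kappa_n(I)-Cf_n-o(1))$. Combining these inequalities proves the claim. ∎

Define
$$\mathcal B_n(u)=T^{-1/2}u^{1-\alpha/2}+u^\eta+\begin{cases}u^{1-\beta}+hu^{1-(2-H)\alpha}&\text{in }\mathcal P(\beta,H),\\ u^{-\alpha}\ell_h(u)&\text{in }\mathcal S.\end{cases}$$

**Proposition 4.1.** *Under Assumption 2.1, for admissible $I$, $\kappa>0$ and large $n$,*
$$\mathbb P\big(|\hat\theta_n-\theta_0|>x,\ \kappa_n(I)\ge\kappa\big)\le C_{I,\kappa}\Big(\frac{\mathcal B_n(u)}x+hu^{-\alpha}\Big),\qquad x>0.$$

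*Proof.* Split $G_n(\theta_0,\cdot)$ into its martingale and predictable parts. By Lemma 4.1(1), the martingale part and its $\vartheta$-derivatives up to order $m+1$ have second moments at most $CT^{-1}u^{2-\alpha}$. The Sobolev embedding $W^{m+1,2}(\Theta)\subset C(\overline\Theta)$ gives the same bound for its supremum.

The predictable part is at most $CT^{-1}\sum_k|\mathbb E_k\varphi_u(e_k)|$. Lemma 4.2, or Lemma 4.1(2) in the class $\mathcal S$, now gives $\mathbb E\,\Xi_n\le C\mathcal B_n(u)$.

We also have $\mathbb Ef_n\le C\lambda$. Since $\mathcal B_n(u)\le Cu^{1-\alpha}$, we have $\mathbb E[\Xi_nh/u]\le C\lambda$ as well. So, outside an event of probability $C_{I,\kappa}\lambda$, Lemma 4.3 yields $|\hat\theta_n-\theta_0|\le C_{I,\kappa}\Xi_n$ on $\{\kappa_n(I)\ge\kappa\}$. Markov's inequality completes the proof. ∎

Let $u_n$ minimize $\mathcal B_n$ on $[h^{1/\alpha},1]$. For $A\ge1$ take $u=u_n\vee Ah^{1/\alpha}$, so that $\mathcal B_n(u)\le A\mathcal B_n(u_n)$. With $I$ and $\kappa$ from Assumption 2.2,
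$$\limsup_n\mathcal R_n\big(A^2\mathcal B_n(u_n)\big)\le\varepsilon+C_{I,\kappa}(A^{-1}+A^{-\alpha}).$$
Let $A\to\infty$ and then $\varepsilon\to0$. For $\eta=1$ we have $u^\eta\le u^{1-\beta}$, so this is the upper bound of Theorem 3.1.

For Theorem 3.2, note that $\ell_h(u)$ has order $h^{1/\alpha}$ if $\alpha>1$, order $h(1+\log(u/h))$ if $\alpha=1$, and order $hu^{1-\alpha}$ if $\alpha<1$. The four stated rates result from the respective choices
$$u=h^{2/(\alpha(2+\alpha))},\qquad u=(h\log n)^{2/3},\qquad u=h^{2/(3\alpha)},\qquad u=h^{1/\alpha}. \tag{4.6}$$

## 5. Proofs, II: the lower bounds

Now $\eta=1$. Thus $a(\theta;\cdot)$ is globally Lipschitz and $F$ is its exact flow.

### 5.1. Reduction to imitating a drift

For a Borel function $d$, let $Q^{\theta,d}$ be the law of the chain
$$X_{t_k}=F_h(\theta;X_{t_{k-1}})+h\,d(X_{t_{k-1}})+\Delta_kZ,\qquad k\le n,\quad X_0=x_0,$$
where $Z$ is exactly stable.

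**Lemma 5.1.** *Let $T$ or $\nabla a$ be bounded, and let $\varepsilon=\varepsilon_n\le1$. Suppose that for large $n$, every $\theta\in\Theta$ and every $d$ with $|d|\le\varepsilon$, the class contains a model with parameter $\theta$ whose sample law is within $1/8$ of $Q^{\theta,d}$ in total variation. Then $\liminf_n\mathcal R_n(c\varepsilon_n)\ge1/4$ for some $c>0$.*

*Proof.* Fix $\theta\in\Theta$. If $T$ is bounded, the discrete Gronwall lemma gives $\max_k|X_{t_k}|\le C(1+\sup_{t\le T}|Z_t|)$ under $Q^{\theta,0}$. Choose $M$ such that this chain leaves $[-M,M]$ with probability at most $1/8$. If $\nabla a$ is bounded, take $M=\infty$ instead.

Take $\theta'$ with $|\theta'-\theta|=3c\varepsilon$, and put
$$d(x)=h^{-1}\big(F_h(\theta;x)-F_h(\theta';x)\big)1_{|x|\le M}.$$
For small $c$ we have $\theta'\in\Theta$ and $|d|\le\varepsilon$. The chains $Q^{\theta,0}$ and $Q^{\theta',d}$ have the same transitions from $[-M,M]$, so their distance is at most $1/8$.

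The class thus contains models with parameters $\theta$ and $\theta'$ whose sample laws are within $3/8$ of each other. Under one of them, any estimator errs by more than $c\varepsilon$ with probability at least $5/16$. ∎

### 5.2. Construction of the models

We use the following special case of the superposition principle of Röckner, Xie and Zhang [18, Theorem 1.5].

> Let $\mathcal A_t$ be a Lévy-type operator on a Euclidean space, with measurable coefficients and no diffusion part. Suppose that its drift has at most linear growth, uniformly in $t$, and that its jump kernel satisfies $\sup_{t,y}\int\log(1+|z|^2)\,N_t(y,dz)<\infty$. Let $(q_t)$ be probability measures with $q_t(g)=q_0(g)+\int_0^tq_s(\mathcal A_sg)\,ds$ for all $g\in C_c^2$. Then the martingale problem for $\mathcal A$ has a càdlàg solution with marginals $(q_t)$.

Fix $\theta$, a level $u\in[h^{1/\alpha},1]$, and $d$ with $|d|\le\varepsilon\le h^{1/\alpha-1}$. Fix also $S\in[0,u^\alpha]$ and a probability measure $\pi$ on $[0,u^\alpha]$ such that
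$$h+s+S\ge u^\alpha\qquad\text{for $\pi$-almost all }s. \tag{5.1}$$

Consider one sampling interval, written as $[0,h]$, with starting point $x$. Let $w$ be a fixed smooth probability density with compact support in $(1/2,1)$. Put
$$b_t=d(x)\,w(t/h),\qquad \bar x_t=F_t(\theta;x)+\int_0^tb_s\,ds,\qquad B(t,y)=a(\theta;\bar x_t+y)-a(\theta;F_t(\theta;x)).$$
Then $|b_t|\le C\varepsilon$, $|B(t,y)|\le C(t^{1/\alpha}+|y|)$, and $B$ is Lipschitz in $y$.

In this section $Y_t=X_t-\bar x_t$. This process has drift $B-b_t$, and we want it nevertheless to have density $p_t$. Define
$$\gamma(t,y)=\frac{b_t}{p_t(y)}\int\!\!\int_0^sp'_{t+v}(y)\,dv\,\pi(ds),\qquad \omega(t,y)=\frac{b_t}{p_t(y)}\int p'_{t+s}(y)\,\pi(ds),$$
$$R_t^0=(Bp_t)',\qquad R_t^1=-b_t\int p'_{t+s+S}\,\pi(ds),\qquad \iota_t(y)=\frac{1_{|y|\le t^{1/\alpha}}}{\mathbb P(|Z_1|\le1)}.$$
Consider the jump density
$$\mu(t,y,z)=(1+\gamma)\mu_\alpha(z)+\omega\,p_S(z)+\iota_t(y)R_t^1(y+z)+\iota_t(y)R_t^0(y+z), \tag{5.2}$$
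where the second term is absent if $S=0$. On the $k$th sampling interval, (5.2) is evaluated at $x=X_{t_{k-1}}$, at the time elapsed since $t_{k-1}$, and at $y=Y_{t-}$. After time $T$ we use $\mu_\alpha$.

**Lemma 5.2.** *Suppose that $\sup|\gamma|+S\sup|\omega|+\varepsilon u^{\alpha-1}+h$ is smaller than a sufficiently small constant. Then there are two models with parameter $\theta$ with the following properties.*

1. *The first has as compensator the first two terms of (5.2). Its sample law is within $\big(e^{CT(h+\varepsilon^2u^{\alpha-2})}-1\big)^{1/2}$ of $Q^{\theta,d}$.*
2. *The second has as compensator the first three terms of (5.2). Its sample law is within $(e^{CTh}-1)^{1/2}$ of $Q^{\theta,d}$.*

*Proof. Positivity.* By (2.1), $|R_t^0|\le Cp_t$. If $b_t\ne0$, then $t\ge h/2$, so $t+s+S\asymp u^\alpha$ by (5.1). For $|y|\le t^{1/\alpha}$ it follows that
$$|R_t^0(y+z)|\le Ch\,\mu_\alpha(z),\qquad |R_t^1(y+z)|\le\frac{C\varepsilon u^\alpha}{(u+|z|)^{2+\alpha}}\le C\varepsilon u^{\alpha-1}\mu_\alpha(z). \tag{5.3}$$
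Also $p_S\le CS\mu_\alpha$. Under the hypothesis, therefore, $\mu_\alpha/2\le\mu\le2\mu_\alpha$.

*Marginals.* Put $R_t=R_t^0+R_t^1$. Since $\int R_t=0$, the operator with drift $B-b_t$ and jump density (5.2) is
$$\mathcal A_tg=(B-b_t)g'+(1+\gamma)Lg+\omega\,(P_Sg-g)+\iota_t\int gR_t.$$
Since $\int\iota_tp_t=1$, its adjoint satisfies
$$\mathcal A_t^*p_t-Lp_t=(-R_t^0+b_tp_t')+L(\gamma p_t)+\big(P_S(\omega p_t)-\omega p_t\big)+R_t.$$
From $Lp_s'=\partial_sp_s'$ we get $L(\gamma p_t)=\omega p_t-b_tp_t'$. The semigroup property gives $P_S(\omega p_t)=-R_t^1$. The right side above is therefore zero, that is,
$$\mathcal A_t^*p_t=Lp_t=\partial_tp_t.$$

Apply the superposition principle to the pair $(x,y)$, with $x$ constant in time. The marginals are the products of $p_t(y)\,dy$ with the law of $X_{t_{k-1}}$ under $Q^{\theta,d}$. Disintegrate the solution with respect to $x$, and concatenate the paths $\bar x_t+Y_t$ for $k=1,\dots,n$.

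By [10, Theorem II.2.42], the result is a semimartingale with compensator (5.2) and principal value drift
$$\tfrac{d}{dt}\bar x_t+B-b_t=a(\theta;X_t).$$
Since $\bar x_h=F_h(\theta;x)+hd(x)$ and $Y_h$ has density $p_h$, its sample law is exactly $Q^{\theta,d}$.

*Change of measure.* Let $-W\mu$ be the part of (5.2) to be removed: the last two terms in case 1, and the last term in case 2. By (5.3), $|W|\le1/2$. We also have $\int|R_t^0|\le C$ and $\int|R_t^1|\le C\varepsilon/u$. Together with (5.3), these give the deterministic bounds
$$\int W^2\mu\,dz\le C(h+\varepsilon^2u^{\alpha-2})\ \text{ in case 1},\qquad \int W^2\mu\,dz\le Ch\ \text{ in case 2}.$$

Let $\mathcal Z$ be the stochastic exponential of the integral of $W$ against the compensated jump measure. By Gronwall's lemma, it is a positive square integrable martingale with $\mathbb E\mathcal Z_T^2\le\exp(T\sup\int W^2\mu\,dz)$.

Under $\mathcal Z_T\,d\mathbb P$, the compensator becomes $(1+W)\mu$ and the first characteristic changes by $\int\!\int_{|z|\le1}zW\mu\,dz\,dt$; see [10, Theorem III.3.24]. The principal value drift is thus still $a(\theta;X_t)$. The total variation distance between the two measures is at most $(\mathbb E\mathcal Z_T^2-1)^{1/2}$. ∎

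Write $\langle y\rangle=h^{1/\alpha}+|y|$. The next estimate determines the exponents in the lower bounds.

**Lemma 5.3.** *For $h^{1/\alpha}\le v\le1$ and $h/2\le t\le h$, the function $f(t,y)=p_t(y)^{-1}\int_0^{v^\alpha}p'_{t+s}(y)\,ds$ satisfies*
$$|f|+h|\partial_tf|+\langle y\rangle|\partial_yf|\le Ch^{-1}(\langle y\rangle\wedge v)^{2\alpha-1}.$$

*Proof.* By (2.1),
$$\int_0^{v^\alpha}|p'_{t+s}(y)|\,ds\le C\int_0^{2v^\alpha}\frac{s\,ds}{(s^{1/\alpha}+\langle y\rangle)^{2+\alpha}}\le C\,\frac{(\langle y\rangle\wedge v)^{2\alpha}}{\langle y\rangle^{2+\alpha}}.$$
The last step uses that $s^{-2/\alpha}$ is integrable at infinity. Divide by $p_t(y)\asymp h\langle y\rangle^{-1-\alpha}$ to bound $f$. By (2.1), a $t$-derivative multiplies these estimates by $C/h$, and a $y$-derivative multiplies them by $C/\langle y\rangle$. ∎

### 5.3. The locally stable class

Put $\zeta=\alpha H\le1$ and
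$$U(v)=\max\{T^{-1/2}v^{1-\alpha/2},\,v^{1-\beta}\},\qquad V(v)=hv^{1-2\alpha+\zeta}.$$
The function $U$ is increasing, $U(v)\le v^{1-\alpha}$ on $(0,1]$, and $U(1)>V(1)$. Take $S=0$, and choose $u$ and $\pi$ as follows.

- If $U(h^{1/\alpha})>V(h^{1/\alpha})$, take $u=h^{1/\alpha}$ and $\pi=\delta_0$. Then $\gamma=0$.
- Otherwise, by continuity, choose $u$ with $U(u)=\min_{h^{1/\alpha}\le v\le u}V(v)$, and take $\pi=\delta_{u^\alpha}$.

In both cases (5.1) holds, $\rho_n\le3U(u)$, and $U(u)\le h^{1/\alpha-1}$.

Let $\varepsilon=cU(u)$ with $c$ small. The constants $C$ below do not depend on $c$. We have $\varepsilon u^{\alpha-1}\le c$. In the second case, we apply Lemma 5.3 together with $\varepsilon\le cV(\langle y\rangle\wedge u)$. In both cases we obtain
$$|\gamma|+h|\partial_t\gamma|+\langle y\rangle|\partial_y\gamma|\le Cc\,(\langle y\rangle\wedge1)^\zeta. \tag{5.4}$$
So Lemma 5.2 applies.

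If $U(u)=T^{-1/2}u^{1-\alpha/2}$, use its first model. Then $\nu=0$ and $T\varepsilon^2u^{\alpha-2}=c^2$.

Otherwise $\varepsilon=cu^{1-\beta}$, and we use its second model, with $\nu_t$ equal to the third term of (5.2). By (5.3),
$$|\nu_t|(|z|>v)\le Cc\,u^{1+\alpha-\beta}(u+v)^{-1-\alpha}\le Cc\,v^{-\beta}.$$

Recall that $Th\to0$. For small $c$ and large $n$, the sample law is thus within $1/8$ of $Q^{\theta,d}$. Moreover, $\nu$ and $\sigma=(1+\gamma)^{1/\alpha}$ obey the bounds that define the class.

It remains to check (2.2) when $H>0$, and we do so with $\sigma_{s,t}=\sigma_s$. Since $\sigma=1$ at the sampling times, the triangle inequality reduces the task to $s<t$ in one sampling interval. At fixed times, $Y_{t-}=Y_t$ almost surely.

Put $\tau=t-s$. The drift of $Y$ is at most $C\langle Y\rangle/h$. Gronwall's lemma gives
$$\langle Y_s\rangle\le C(h^{1/\alpha}+J^*_{0,s}),\qquad |Y_t-Y_s|\le C\Big(J^*_{s,t}+\frac\tau h\langle Y_s\rangle\Big).$$
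Choose $y'$ with $|Y_t-y'|\le CJ^*_{s,t}$ and $|y'-Y_s|\le C(\tau/h)\langle Y_s\rangle$. Then (5.4) implies
$$|\gamma(t,Y_t)-\gamma(t,y')|\le Cc\,(J^*_{s,t}\wedge1)^\zeta,\qquad |\gamma(t,y')-\gamma(s,Y_s)|\le Cc\,\frac\tau h\,(\langle Y_s\rangle\wedge1)^\zeta.$$
The first inequality follows from $|\gamma|\le Cc$ and $|\partial_y\gamma|\le Cc|y|^{\zeta-1}$. For the second, use the derivative bounds if $|y'-Y_s|\le\langle Y_s\rangle/2$. Otherwise $\tau/h$ is bounded below, and the bound on $|\gamma|$ suffices.

The estimate (4.1) uses only the bounds on the compensator, so it is available here. It gives
$$\mathbb P(|\sigma_t-\sigma_s|>v)\le C(c/v)^{1/H}\big\{\tau+h(\tau/h)^{1/H}\big\}\le Cc^{1/H}\,\tau\,v^{-1/H}.$$
For small $c$ this is (2.2). Lemma 5.1 now completes the proof of Theorem 3.1. ∎

### 5.4. The symmetric class

Here $T=1$. For $\alpha<1$, take $H=\beta=0$ in Section 5.3. The resulting compensator is $(1+\gamma)\mu_\alpha$ with $|\gamma|\le Cc$. These models belong to $\mathcal S$, and they give the stated lower bounds.

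For $\alpha\ge1$, take $u$ from (4.6), $S=u^\alpha$ and $\varepsilon=cu^{1-\alpha/2}$. Then $\varepsilon^2u^{\alpha-2}=c^2$, $\varepsilon u^{\alpha-1}\le c$ and $\varepsilon\le h^{1/\alpha-1}$. It suffices to choose $\pi$ such that
$$|\gamma|+S|\omega|\le Cc. \tag{5.5}$$
Indeed, the first model of Lemma 5.2 then has a symmetric compensator between $(1-Cc)\mu_\alpha$ and $(1+Cc)\mu_\alpha$, and Lemma 5.1 applies.

If $\alpha>1$, take $\pi=\delta_0$. Then $\gamma=0$, and $S|\omega|\le C\varepsilon u^\alpha h^{-1/\alpha}=Cc$.

If $\alpha=1$, let $\Lambda=\log(u/h)\asymp\log n$, and take $\pi(ds)=ds/(\Lambda s)$ on $[h,u]$. Lemma 5.3 and (2.1) give
$$|\gamma|\le\frac{C\varepsilon}h\int s\,\pi(ds)\le\frac{C\varepsilon u}{h\Lambda},\qquad |\omega|\le\frac{C\varepsilon\langle y\rangle^2}{h\Lambda}\int_h^u\frac{ds}{(s+|y|)^3}\le\frac{C\varepsilon}{h\Lambda}.$$
Since $\varepsilon u=ch\log n$, we obtain (5.5). This completes the proof of Theorem 3.2. ∎

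## 6. Proofs, III: the limit theorem

We work under the assumptions of Theorem 3.3, with
$$u=n^{-2/(3\alpha)},\qquad \lambda=n^{-1/3},\qquad \rho=r_n^{-2/3}=u^{1-\alpha/2}=\lambda u^{1-\alpha}.$$
Then $u^\eta+u^{1-\beta}=o(\rho)$.

The path of $X$ is almost surely bounded. Multiplying the weights $\nabla a$ by a continuous cutoff equal to one on $[-M,M]$ changes nothing on $\{\sup_{t\le1}|X_t|\le M\}$. We may therefore treat the weights and their $\theta$-derivatives as bounded, argue on this event, and let $M\to\infty$.

### 6.1. Activity index

Let $g=1-\chi$, and let $v$ be $n^{-1/3}$ or $2n^{-1/3}$. We have $\max_k|\Delta_kX-e_k|=O_{\mathbb P}(h)$ and $\#\{k:|e_k|>v/2\}=O_{\mathbb P}(v^{-\alpha})$. So replacing $\Delta_kX$ by $e_k$ changes $v^\alpha N_n(v)$ by $O_{\mathbb P}(h/v)$.

By Lemma 4.1(1), the martingale part of $v^\alpha\sum_kg(e_k/v)$ is $O_{\mathbb P}(v^{\alpha/2})$. The three error terms in Lemma 4.1(3) are $O(v^{\alpha/2})$. Also,
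$$\sum_k\mathbb E_k\int_k\sigma_t^\alpha\,dt=\int_0^1\sigma_t^\alpha\,dt+O_{\mathbb P}(n^{-1/2}).$$
Hence $v^\alpha N_n(v)=\int g\,d\mu_\alpha\int_0^1\sigma_t^\alpha\,dt+O_{\mathbb P}(n^{-\alpha/6})$. It follows that
$$\hat\alpha_n-\alpha=O_{\mathbb P}(n^{-\alpha/6}),\qquad \hat s:=\hat u/u\xrightarrow{\mathbb P}1,\qquad \hat\varphi_{\hat u}=\varphi_{\hat su}+O_{\mathbb P}(n^{-\alpha/6})\,\psi_{\hat su}. \tag{6.1}$$

### 6.2. Linearization

*Predictable parts.* Fix $\varepsilon>0$. Let $A_k$ be the event that $\sigma$ oscillates by more than $\varepsilon$ on $[t_{k-1},t_k]$. Since $\sigma$ has one-sided limits, $\sup_n\sum_k1_{A_k}<\infty$ almost surely. Lenglart's inequality [10, Lemma I.3.30] then gives $\sum_k\mathbb E_k1_{A_k}=O_{\mathbb P}(1)$.

Apply (4.5) with $\bar\sigma_t=\sigma_{t_{k-1}}$, and use (4.3). This yields
$$\rho^{-1}\sup_{1/2\le s\le2}\sum_k|\mathbb E_k\varphi_{su}(e_k)|\le o(1)+C\varepsilon+\frac{Ch}\lambda\sum_k\mathbb E_k1_{A_k}.$$
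Since $h/\lambda\to0$ and $\varepsilon$ is arbitrary, the left side is $o_{\mathbb P}(1)$.

For $\psi$, Lemma 4.1(2) gives
$$\rho^{-1}\sup_{1/2\le s\le2}\sum_k|\mathbb E_k\psi_{su}(e_k)|\le Cn^{(\alpha-1)_+/(3\alpha)}\log n=o(n^{\alpha/6}).$$
The last step uses $2(\alpha-1)<\alpha^2$.

*Martingale parts.* For $g\in\{\varphi,\psi\}$, put
$$M_n^g(\vartheta,s)=\rho^{-1}\sum_k\nabla a(\vartheta;X_{t_{k-1}})\big(g_{su}(e_k)-\mathbb E_kg_{su}(e_k)\big).$$
Each $s$-derivative of $g_{su}(y)$ is at most $C(|y|\wedge u)$. By (4.3), $M_n^g$ is bounded in mean square in $W^{m+1,2}(\Theta\times(1/2,2))$. This space embeds into the $\frac12$-Hölder functions.

Together with (6.1), these estimates give $\Xi_n=O_{\mathbb P}(\rho)$. Moreover $f_n\to0$ in probability and $\rho h/u=\lambda^2\to0$. Lemma 4.3 and Assumption 2.2 therefore yield $\hat\theta_n-\theta_0=O_{\mathbb P}(\rho)$. The Hölder bound now gives
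$$\rho^{-1}G_n(\theta_0,\hat\theta_n)=M_n^\varphi(\theta_0,1)+o_{\mathbb P}(1).$$

The function $\hat\varphi_{\hat u}$ is Lipschitz and equals the identity on $[-\hat u,\hat u]$. For all but a fraction $o_{\mathbb P}(1)$ of the indices, both $e_k$ and $e_k(\hat\theta_n)$ lie in this interval. By (4.4),
$$G_n(\hat\theta_n,\hat\theta_n)=G_n(\theta_0,\hat\theta_n)-\Gamma_0(\hat\theta_n-\theta_0)+o_{\mathbb P}(\rho).$$
Also $\hat\Gamma_n\to\Gamma_0$ in probability, and $\Gamma_0$ is almost surely positive definite by Assumption 2.2. Thus
$$\rho^{-1}(\check\theta_n-\theta_0)=\Gamma_0^{-1}M_n^\varphi(\theta_0,1)+o_{\mathbb P}(1). \tag{6.2}$$

### 6.3. Stable convergence and the covariance estimator

We apply Jacod's stable central limit theorem [10, Theorem IX.7.28], with zero reference martingale, to the summands $\upsilon_k$ of $M_n^\varphi(\theta_0,1)$. It requires three things: Lindeberg's condition, convergence of the summed conditional covariances, and $\sum_k\mathbb E_k[\upsilon_k\Delta_kN]\to0$ for every bounded martingale $N$. The last two are needed on each interval $[0,t]$.

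Lindeberg's condition holds because $|\upsilon_k|\le Cu^{\alpha/2}\to0$.

By (4.5), $|\mathbb E_k\varphi_u(e_k)|\le Ch\rho$, so the centering does not affect the limiting covariance. Lemma 4.1(3) with $g=\varphi^2$ then gives $\sum_k\mathbb E_k\upsilon_k^{\otimes2}\to\Sigma_0$ in probability. The same argument works on each $[0,t]$.

For the third condition, Itô's formula gives $\varphi_u(e_k)=\Delta_kM+O(hu^{1-\alpha})$. Here $M$ is a purely discontinuous martingale with jumps at most $Cu$ and $\mathbb E[M]_1\le C\rho^2$. Split the jumps of $N$ at a level $\varepsilon$, and use the Cauchy–Schwarz inequality:
$$\begin{aligned}\mathbb E\sum_k\big|\mathbb E_k[\upsilon_k\Delta_kN]\big|&\le\frac C\rho\,\mathbb E\sum_{t\le1}|\Delta M_t\,\Delta N_t|+C\lambda^{1/2}\\&\le\frac{Cu^{\alpha/2}}\varepsilon+C\Big(\mathbb E\sum_{t\le1}(\Delta N_t)^21_{|\Delta N_t|\le\varepsilon}\Big)^{1/2}+C\lambda^{1/2}.\end{aligned}$$
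This vanishes as $n\to\infty$ and then $\varepsilon\to0$. So $M_n^\varphi(\theta_0,1)$ converges stably to the centered mixed normal law with covariance $\Sigma_0$. By (6.2), the first assertion of the theorem follows.

Finally, uniformly in $k$,
$$\big|\hat\varphi_{\hat u}(e_k(\hat\theta_n))-\varphi_u(e_k)\big|\le o_{\mathbb P}(1)\,(|e_k|\wedge u)+O_{\mathbb P}(h\rho).$$
By (4.3), this implies $\rho^{-2}\hat\Sigma_n=\sum_k\upsilon_k^{\otimes2}+o_{\mathbb P}(1)$. Since $\mathbb E\sum_k|\upsilon_k|^4\le Cu^\alpha\to0$, we conclude that $\rho^{-2}\hat\Sigma_n\to\Sigma_0$ in probability. Stable convergence gives the Studentized limit. ∎

## Appendix A. Uniform identifiability

**Lemma A.1.** *Let $T=1$ and $I=[x_0-1,x_0+1]$, and let Assumption 2.1 hold. Suppose that each of the functions*
$$a(\theta;\cdot)-a(\theta';\cdot)\quad(\theta\ne\theta'\in\overline\Theta),\qquad e\cdot\nabla a(\theta;\cdot)\quad(\theta\in\overline\Theta,\ |e|=1)$$
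*has finitely many zeros in $I$. Then Assumption 2.2 holds for $\mathcal P(\beta,H)$ and for $\mathcal S$.*

*Proof.* Divide the functions of the first kind by $|\theta-\theta'|$. Together with those of the second kind, they form a compact set $\mathcal G\subset C(I)$.

Take any sequence of models, one for each $n$. Let $\bar X^n$ be the $n$th process, stopped on leaving the interior of $I$ and projected onto $I$. By (4.1) and Aldous' criterion, this sequence is tight in the Skorokhod space. Let $\bar X$ be a limit in law along a subsequence.

By (4.1), the probability of stopping before a small time $s$ is at most $Cs$. For small $v$, jumps larger than $v$ have intensity at least $cv^{-\alpha}$. Fix $N$ and $\varepsilon>0$. Choosing first $s$ and then $v$, we see that every $\bar X^n$ has at least $N$ jumps of size at least $v$ in $[0,1/2]$, with probability at least $1-\varepsilon$.

This event is closed in the Skorokhod topology. Hence $\bar X$ almost surely has infinitely many jumps in $[0,1/2]$, and therefore takes infinitely many values there.

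Put $w(x)=1-|x-x_0|$ on $I$. By right-continuity, $\int_0^1(wg^2)(\bar X_t)\,dt>0$ for every $g\in\mathcal G$. By compactness, the minimum over $\mathcal G$ is almost surely positive. Along the subsequence,
$$\kappa_n(I)\ge\min_{g\in\mathcal G}\frac1n\sum_k(wg^2)(\bar X^n_{t_{k-1}})\ \Rightarrow\ \min_{g\in\mathcal G}\int_0^1(wg^2)(\bar X_t)\,dt>0.$$
Thus $1/\kappa_n(I)$ is asymptotically bounded in probability along every sequence of models, which proves the claim. ∎

## References

1. Y. Aït-Sahalia and J. Jacod. Estimating the degree of activity of jumps in high frequency data. *Ann. Statist.* 37 (2009).
2. P. Carr, H. Geman, D. Madan and M. Yor. From local volatility to local Lévy models. *Quant. Finance* 4 (2004).
3. E. Clément. Hellinger and total variation distance in approximating Lévy driven SDEs. *Ann. Appl. Probab.* 33 (2023).
4. E. Clément and A. Gloter. Local asymptotic mixed normality property for discretely observed stochastic differential equations driven by stable Lévy processes. *Stochastic Process. Appl.* 125 (2015).
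5. E. Clément and A. Gloter. Estimating functions for SDE driven by stable Lévy processes. *Ann. Inst. Henri Poincaré Probab. Stat.* 55 (2019).
6. L. Döring, L. Gonon, D. Prömel and O. Reichmann. On Skorokhod embeddings and Poisson equations. *Ann. Appl. Probab.* 29 (2019).
7. A. Gloter, D. Loukianova and H. Mai. Jump filtering and efficient drift estimation for Lévy-driven SDEs. *Ann. Statist.* 46 (2018).
8. P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35 (1964).
9. J. Jacod and M. Reiß. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.* 42 (2014).
10. J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes*, 2nd ed. Springer, 2003.
11. J. Jacod and V. Todorov. Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42 (2014).
12. A. Kulik. On weak uniqueness and distributional properties of a solution to an SDE with $\alpha$-stable noise. *Stochastic Process. Appl.* 129 (2019).
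13. O. M. Kulyk and H. Masuda. LAD estimation of locally stable SDE. arXiv:2603.28564 (2026).
14. Y. Liu. Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542 (2026).
15. H. Masuda. Approximate self-weighted LAD estimation of discretely observed ergodic Ornstein–Uhlenbeck processes. *Electron. J. Stat.* 4 (2010).
16. H. Masuda. Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable Lévy process. *Stochastic Process. Appl.* 129 (2019).
17. F. Mies. Estimation of state-dependent jump activity and drift for Markovian semimartingales. *J. Statist. Plann. Inference* 210 (2021).
18. M. Röckner, L. Xie and X. Zhang. Superposition principle for non-local Fokker–Planck–Kolmogorov operators. *Probab. Theory Related Fields* 178 (2020).
19. V. M. Zolotarev. *One-Dimensional Stable Distributions*. American Mathematical Society, 1986.
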